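# Globally Null-Robust Parametrizations of Models for Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary**

We study likelihood and Bayesian inference in randomized trials with non-compliance when the dependence on baseline covariates is mis-specified. For two binary instrumental variable models, Richardson, Evans and Robins (2011) found parametrizations under which the estimated effect tends to zero under the intent-to-treat null, provided that the expected score equation has a unique root. We show that for their main model no parametrization of that type is robust unconditionally. We then construct a smooth variation independent parametrization that needs no such proviso. It exists for every polyhedral model on a finite sample space and every linear null hypothesis that meets the interior of the model. For compact working models it yields finite-sample root-$n$ bounds for the maximum likelihood estimator and the posterior. When the best-fitting null law is unique, ordinary likelihood ratio tests and credible sets are also asymptotically calibrated under the null, without a sandwich correction.

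*Keywords and Phrases:* Bartlett Identity; Information Projection; Instrumental Variable; Intent-to-Treat Null; Model Mis-Specification; Variation Independence.

## 1. INTRODUCTION

Potential outcome models for a trial with assignment $Z$, exposure $X$ and response $Y$ restrict the observed law by linear inequalities. To let this law depend on continuous covariates $V$, one needs coordinates for the resulting polytope that vary independently, so that each can be given its own regression model. These regressions will be wrong, and their errors should not produce a treatment effect where there is none.

Richardson, Evans and Robins (2011), henceforth RER, addressed this problem for two binary models, building on Rosenblum and van der Laan (2009). Their Theorem 3 concerns the intent-to-treat (ITT) null $Y\perp\!\!\!\perp Z\mid V$. It states that the root of the expected score equation has effect parameter zero, however the nuisance regressions are mis-specified. The theorem assumes a span condition on the regressors, and that the root is unique under every null law.

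Wang *et al.* (2021) later gave a variation independent parametrization of the monotone binary model, obtaining robustness from estimating equations rather than from the likelihood. Song *et al.* (2024) characterized the categorical instrumental variable (IV) model by linear inequalities. Battey and Reid (2024) gave orthogonality conditions for consistency under a mis-specified nuisance model; their basic criterion assumes a strictly concave log-likelihood. Even when consistency holds, likelihood ratio tests and credible sets are in general mis-calibrated (Kent, 1982; Kleijn and van der Vaart, 2012). Analysis of covariance with equal allocation is a known exception (Wang, Ogburn and Rosenblum, 2019).

Using a different parametrization, we strengthen the result of RER in three ways.

(i) *Scope.* The construction applies to every polytope. It covers all eight binary models listed by RER, and IV models with any numbers of levels (Theorem 1).

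(ii) *Hypotheses.* Neither the span condition nor uniqueness is needed. Every pseudo-true value has effect zero, and for linear effect models so does every root of the expected score equation (Theorem 2).

(iii) *Conclusions.* We obtain uniform finite-sample bounds for the estimator and the posterior. If the best-fitting null law is unique, the Wilks and Bernstein–von Mises theorems hold as though the model were correct (Theorem 3).

The cost is that the ITT contrast must be rescaled near the boundary of the model. Theorem 4 shows that a concession of this kind cannot be avoided.

Several ingredients are known. A likelihood ratio against the reverse information projection onto a convex null has null mean at most one (Li, 1999; Grünwald, de Heide and Koolen, 2024). The ratio (5) below is the form this takes under randomization; see Grünwald, Henzi and Lardy (2024). Inequality (8) is modelled on the Pythagorean inequality of Csiszár (1975). These projections may lie outside the causal model or on its boundary, so in general they are not coordinates. To obtain coordinates we combine a logarithmic barrier (Boyd and Vandenberghe, 2004, Ch. 11) with the method of Euler-like vector fields (Bursztyn, Lima and Meinrenken, 2019).

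Section 2 fixes notation and Section 3 works through the binary IV model. Section 4 describes the general parametrization, Section 5 adds covariates, and Section 6 explains what must be given up. Formal statements and proofs are in the appendix.

## 2. BASIC DEFINITIONS

### 2.1. *Potential Outcome Models*

The variables $Z$, $X$ and $Y$ take finitely many values. The probabilities $c_z=P(Z=z\mid V)>0$ are known and free of $V$. We identify $p(y,x\mid z)$ with the joint law $c_z\,p(y,x\mid z)$ of $O=(Z,X,Y)$, and write $x_i$ for $X=i$, and so on.

For binary variables RER consider all combinations of three assumptions: no Defiers ($\mathrm{Mon}_X$), exclusion for Never Takers ($\mathrm{Ex}_{\rm NT}$), and exclusion for Always Takers ($\mathrm{Ex}_{\rm AT}$). The eight observed models are given in their Table 4. If Defiers are allowed, $\mathrm{Ex}_{\rm NT}$ and $\mathrm{Ex}_{\rm AT}$ impose

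$$p(y,x\mid z_0)+p(1-y,x\mid z_1)\le 1,\qquad y=0,1,\tag{1}$$

with $x=0$ and $x=1$ respectively. The assumption $\mathrm{Mon}_X$ imposes

$$p(x_1\mid z_1)\ge p(x_1\mid z_0),\tag{2}$$

and in its presence the two exclusions impose, respectively,

$$p(y,x_0\mid z_1)\le p(y,x_0\mid z_0),\qquad p(y,x_1\mid z_1)\ge p(y,x_1\mid z_0),\qquad y=0,1.\tag{3}$$

In the *categorical IV model* each variable has two or more levels. The model is the convex hull of the laws generated by deterministic maps $z\mapsto X_z$ and $x\mapsto Y_x$.

### 2.2. *Notation*

More generally, let $\mathcal P$ be any convex polytope of laws on a finite set $\Omega$, from which structural zeros have been removed. Within its affine hull, $\mathcal P$ is defined by inequalities $\ell_j(p)\ge0$, $j=1,\dots,J$. We take the $\ell_j$ to be linear, not identically zero on $\mathcal P$, and to include the cell probabilities. The relative interior $\mathcal P^\circ$ is the set on which all $\ell_j$ are positive. Let $T$ be the linear span of $\mathcal P-\mathcal P$.

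The null hypothesis is $\mathcal N=\{p\in\mathcal P:\delta(p)=0\}$, where $\delta:\mathbb R^\Omega\to\mathbb R^d$ is linear and $d\ge1$. Put $\mathcal N^\circ=\mathcal N\cap\mathcal P^\circ$ and $T_0=T\cap\ker\delta$. We assume that

$$\mathcal N^\circ\text{ contains a point } f_\circ,\qquad\text{and}\qquad \delta(T)=\mathbb R^d.\tag{4}$$

The second requirement only excludes redundant contrasts.

We call the model *full* if $\delta$ is the vector of non-redundant ITT differences $p(y\mid z)-p(y\mid z_0)$, and $\mathcal P$ has no equality constraints on $\Omega$ other than the margin of $Z$. The eight binary models are full and satisfy (4). Indeed, (1)–(3) are strict when $Y$ is an independent fair coin, $p(x_1\mid z_0)=1/3$ and $p(x_1\mid z_1)=2/3$.

For $f\in\mathcal P$, let $w(f)=1$ if the model is full and $Y$ is binary, and $w(f)=\min_of(o)$ otherwise. We write $E_f$ for expectation under $f$, KL for Kullback–Leibler divergence, and $|\cdot|$ for the Euclidean norm. Smooth means infinitely differentiable, and $C$ denotes a positive constant that may change from line to line.

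## 3. A MOTIVATING EXAMPLE

Consider $\mathrm{Ex}_{\rm AT}+\mathrm{Ex}_{\rm NT}$. Write $\pi_i=p(y_1\mid z_i)$, $\delta=\pi_1-\pi_0$ and $\bar\pi=c_0\pi_0+c_1\pi_1$. Pooling the response over the arms gives the null law

$$s(p)(z,x,y)=c_z\,p(y)\,p(x\mid y,z),$$

for which

$$\frac{p}{s(p)}=\frac{p(y\mid z)}{p(y)}=1+\delta\,\frac{(z-c_1)(y-\bar\pi)}{\bar\pi(1-\bar\pi)}.\tag{5}$$

This ratio has mean one under every null law $f$, however far $f$ is from $s(p)$. By Jensen's inequality, $p$ has a smaller expected log-likelihood than $s(p)$ unless $\delta=0$. Differentiating the mean twice in $\delta$ shows also that the first two Bartlett identities for $\delta$ hold under $f$.

This suggests using $s(p)$ as the nuisance parameter. However, (1) restricts $\delta$ to an interval that depends on $s(p)$. RER deal with such variation dependence by retaining $(\pi_0,\pi_1)$ and transforming $p(x\mid y,z)$. We retain $s(p)$ and stretch the interval instead.

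For any polytope, let

$$\rho(p)=\phi\Big(1\Big/\sum_j\ell_j(p)^{-1}\Big),\qquad \tau(p)=\frac{\delta(p)}{\rho(p)},\tag{6}$$

where $\phi$ is smooth, concave and non-decreasing on $[0,\infty)$, with $\phi(0)=0<\phi'(0)$. Since the harmonic mean is concave, $\rho$ is concave. It is smooth on $\mathcal P^\circ$, extends continuously by zero to the boundary, and satisfies

$$C^{-1}\min_j\ell_j\le\rho\le C\min_j\ell_j.\tag{7}$$

The simplest choice is $\phi(t)=t$. If instead $\phi=1$ beyond a small threshold, then $\tau$ is exactly the ITT risk difference on any prescribed compact subset of $\mathcal P^\circ$.

In the present example $\tau$, $\operatorname{logit}\bar\pi$ and the four values $\operatorname{logit}p(x_1\mid y,z)$ map $\mathcal P^\circ$ diffeomorphically onto $\mathbb R^6$; see Section 4.1.

## 4. THE GENERAL CONSTRUCTION

Theorem 1 provides, for every model satisfying (4), constants $\kappa,\epsilon>0$ and a diffeomorphism $(\tau,q)\mapsto p_{\tau,q}$ from $\mathbb R^d\times\mathcal N^\circ$ onto $\mathcal P^\circ$ with the following properties.

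**(P1)** $p_{0,q}=q$ and $\delta(p_{\tau,q})=\rho(p_{\tau,q})\,\tau$.

**(P2)** Let $\tau\ne0$, and let $f\in\mathcal P$ satisfy $\delta(f)=-a\tau$ for some $a\ge0$; this includes every $f\in\mathcal N$. Then

$$\mathrm{KL}(f\,\|\,p_{\tau,q})\ \ge\ \mathrm{KL}(f\,\|\,q)+\kappa\,w(f)\,|\delta(p_{\tau,q})|^2.\tag{8}$$

If $w(f)>0$, then also $\tau^T\partial_\tau E_f\log p_{\tau,q}<0$.

**(P3)** $E_f[p_{\tau,q}/q]=1$ for all $f\in\mathcal N$, $q\in\mathcal N^\circ$ and $|\tau|\le\epsilon$.

Any coordinates may be used for $q$. One unconstrained choice is the gradient along $T_0$ of $-\sum_j\log\ell_j(q)$. This is a diffeomorphism of $\mathcal N^\circ$ onto $T_0$, because the function has positive definite Hessian and diverges at the boundary of the bounded convex set $\mathcal N^\circ$.

To extend pooling to general models, let $\mathcal N_+$ be the set of strictly positive elements of $f_\circ+T_0$. Define $s(p)$ as the maximizer of $E_p\log q$ over $q\in\mathcal N_+$. In a full model the likelihood factorizes, and $s(p)=c_z\,p(y)\,p(x\mid y,z)$ as before. We say that $\mathcal P$ is *closed under pooling* if $s(\mathcal P^\circ)\subset\mathcal N^\circ$.

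### 4.1. *Models Closed under Pooling*

For these models we may take $q=s(p)$, and (P3) holds for all $\tau$. Computing $p_{\tau,q}$ requires only the root of one scalar equation (Lemma 2).

A positive null law satisfies (1) strictly, since the left side is less than $p(y)+p(1-y)$. Hence the four binary models that allow Defiers are closed under pooling.

So is $\mathrm{Mon}_X+\mathrm{Ex}_{\rm AT}+\mathrm{Ex}_{\rm NT}$. The strict form of (3) gives $p(x_1\mid y,z_1)>p(x_1\mid y,z_0)$ for both $y$. Pooling preserves this condition, and for a positive null law it is equivalent to the strict form of (3).

The categorical IV model contains every null law $q$: draw $y$ from $q(y)$, set $Y_x=y$ for all $x$, and draw each $X_z$ from $q(x\mid y,z)$. The deterministic types in which just one arm has a different exposure and response generate all ITT contrasts, so the model is full. Equal weights on all types give a point of $\mathcal N^\circ$, namely the law that is uniform within arms. Every positive null law is a proper mixture of this point with another null law, and so lies in $\mathcal N^\circ$. Thus this model too is closed under pooling.

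### 4.2. *Models Not Closed under Pooling*

Let $c_0=c_1=1/2$ and consider the following law.

| | $(y_0,x_0)$ | $(y_1,x_0)$ | $(y_0,x_1)$ | $(y_1,x_1)$ |
|---|---|---|---|---|
| $z_0$ | 0.10 | 0.20 | 0.10 | 0.60 |
| $z_1$ | 0.05 | 0.15 | 0.75 | 0.05 |

It is interior to both $\mathrm{Mon}_X$ and $\mathrm{Mon}_X+\mathrm{Ex}_{\rm NT}$. After pooling, the probabilities of $x_0$ in the two arms are $12/32$ and $13/32$, which violates (2). Relabelling both $X$ and $Z$ gives an example for $\mathrm{Mon}_X+\mathrm{Ex}_{\rm AT}$.

In such models we follow a curve from $p$ that stays in $\mathcal P^\circ$, and along which the expected log-likelihood is non-decreasing under all null laws simultaneously. Its endpoint is the nuisance parameter. The main difficulty is to keep this endpoint off the boundary.

## 5. INCLUDING COVARIATES

Let $(V_i,O_i)$, $i=1,\dots,n$, be i.i.d. from $F$, and let $f_v\in\mathcal P$ be the law of $O$ given $V=v$. We call $F$ *null* if $f_V\in\mathcal N$ almost surely. A *working model* specifies measurable regressions

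$$\tau=m(v;\beta),\qquad q=q(v;\alpha)\in\mathcal N^\circ,\qquad(\beta,\alpha)\in\mathcal B\times\mathcal A,$$

where $0\in\mathcal B\subset\mathbb R^k$ and $m(v;0)=0$. We write $p^v_{\beta,\alpha}$ for the resulting conditional law. No relation is assumed between the two regressions, or between either of them and $F$.

If $F$ is null and $w(f_V)>0$, then (P2) shows that a non-zero effect worsens the expected fit for each fixed $\alpha$. It therefore does not matter whether the nuisance likelihood has many modes, or whether the estimate of $\alpha$ converges. The method nevertheless detects real effects: if the true ITT effect has one sign, a constant-effect working model recovers that sign. These statements are Theorem 2.

Property (P3) equates the variance of the score for $\beta$ with the expected curvature, again for each $\alpha$. This leads to the calibration in Theorem 3. For scalar $\beta$, for instance, the rule that declares a benefit when its posterior probability exceeds $0.975$ has limiting null error rate $0.025$.

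## 6. THE COST OF PROTECTING THE NULL HYPOTHESIS

Near the boundary of $\mathcal P$, the parameter (6) depends on more than $p(y\mid z)$. One might prefer to keep the log odds ratio, the risk difference or the pair $(\pi_0,\pi_1)$ as a coordinate throughout. Theorem 4 shows that in $\mathrm{Ex}_{\rm AT}+\mathrm{Ex}_{\rm NT}$ every variation independent parametrization of that kind fails for some positive null law, even with a single binary covariate.

For the parametrization of RER, the failure occurs with a saturated logistic regression of $Y$ on $(Z,V)$ and intercept-only models for the other four coordinates. Their span condition holds in this case. There is no contradiction with their theorem, which assumes a unique root and, under regularity conditions, identifies it with the limit of the estimator. Theorem 4 shows that these assumptions are real restrictions, which no choice of nuisance coordinates can remove.

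Our results also have limits. The parametrization uses the known allocation probabilities. For the models of Section 4.2, evaluating it requires solving a differential equation. Away from the null, the size of an effect is not protected against mis-specification.

## APPENDIX

### A.1. *Proving the Claims of Section 4*

**Theorem 1** *Let $\mathcal P$ and $\delta$ satisfy* (4), *and define $\tau$ by* (6). *There are constants $\kappa,\epsilon>0$ and a smooth map $Q:\mathcal P^\circ\to\mathcal N^\circ$ such that $p\mapsto(\tau(p),Q(p))$ is a diffeomorphism onto $\mathbb R^d\times\mathcal N^\circ$ whose inverse satisfies* (P1)–(P3). *One can take $\epsilon=\infty$ if and only if $\mathcal P$ is closed under pooling, and then $Q=s$.*

The proof uses three lemmas. For a positive law $q$, put $\langle u,u'\rangle_q=\sum_ou(o)u'(o)/q(o)$, with norm $\|\cdot\|_q$. Fix $a_0>0$ such that $|u|^2\ge a_0|\delta(u)|^2$ for all $u$, and note that $\|u\|_q\ge|u|$.

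By (4), $\delta$ maps the $\langle\cdot,\cdot\rangle_q$-orthogonal complement of $T_0$ in $T$ bijectively onto $\mathbb R^d$. Let $B_q$ be the inverse map, which is smooth in $q$.

**Lemma 1** *The map $s$ is well defined and smooth on $\mathcal P^\circ$. Moreover:*

(i) *for $q\in\mathcal N_+$, $s(p)=q$ if and only if $p=q+B_q\delta(p)$;*

(ii) *$E_f[p/s(p)]=1$ for all $f\in\mathcal N$;*

(iii) *the operators $B_q$, $q\in\mathcal N_+$, are uniformly bounded.*

*Proof:* The function $q\mapsto E_p\log q$ has negative definite Hessian and tends to $-\infty$ at the boundary of the bounded convex set $\mathcal N_+$. It thus has a unique maximizer, which is smooth in $p$ by the implicit function theorem. The maximizer is characterized by

$$\sum_ou(o)\,p(o)/q(o)=0\qquad\text{for all }u\in T_0.\tag{9}$$

Since $\sum_ou(o)=0$, this says that $\langle u,p-q\rangle_q=0$, which gives (i). Taking $u=f-q$ gives (ii).

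Part (iii) is a form of the bound of Stewart (1989), whose argument we recall. If it fails, there are unit vectors $u_i$ in the range of $B_{q_i}$ with $\delta(u_i)\to0$. Pass to a subsequence on which the $u_i$ share a sign pattern and converge to a unit vector $u\in T_0$. Every term of $\langle u_1,u\rangle_{q_1}$ is then non-negative and at least one is positive. This contradicts orthogonality. □

**Lemma 2** *The map $p\mapsto(\tau(p),s(p))$ is a diffeomorphism from the open set $G=\{p\in\mathcal P^\circ:s(p)\in\mathcal N^\circ\}$ onto $\mathbb R^d\times\mathcal N^\circ$. Its inverse is*

$$(\tau,q)\mapsto q+tB_q\tau,\qquad\text{where }t>0\text{ solves }t=\rho(q+tB_q\tau).\tag{10}$$

*There is $\epsilon>0$ such that $|\tau(p)|\le2\epsilon$ implies $\ell_j(s(p))\ge\ell_j(p)/2$ for all $j$, and hence $p\in G$.*

*Proof:* By Lemma 1(i), the preimages of $(\tau,q)$ are exactly the points (10). If $\tau=0$, the equation has the single simple root $t=\rho(q)$.

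If $\tau\ne0$, the ray $q+tB_q\tau$ reaches the boundary of $\mathcal P$ at some $t_1>0$. The function $\rho(q+tB_q\tau)-t$ is concave on $[0,t_1]$, positive at $0$ and negative at $t_1$. It therefore has exactly one root, at which its derivative is negative. The implicit function theorem shows that the inverse is smooth.

Finally, Lemma 1(i), (iii) and (7) give

$$|\ell_j(s(p))-\ell_j(p)|\le C|\delta(p)|=C|\tau(p)|\,\rho(p)\le C|\tau(p)|\,\ell_j(p),$$

which proves the last claim. □

**Lemma 3** *There are $\kappa>0$ and a smooth map $r:\mathcal P^\circ\to\mathcal N^\circ$ such that:*

(i) *$r(p)=s(p)$ when $|\tau(p)|\le\epsilon$;*

(ii) *if $f\in\mathcal P$ and $\delta(f)=-a\,\delta(p)$ for some $a\ge0$, then*

$$E_f[r(p)/p]-1\ge2\kappa\,w(f)\,|\delta(p)|^2;$$

(iii) *for each $b>0$ there is $\kappa_b>0$ such that $\rho(r(p))\ge\kappa_b|\delta(p)|$ whenever $\min_op(o)\ge b$.*

*Proof:* It suffices to prove (ii) for $f\in\mathcal N$. For general $a$, the law $f'=(f+ap)/(1+a)$ is in $\mathcal N$, and

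$$E_f[r/p]-1=(1+a)\{E_{f'}[r/p]-1\},\qquad(1+a)\,w(f')\ge w(f).$$

We construct one map near the null and another away from it, and then join them. Write $\delta=\delta(p)$ and $s=s(p)$.

*Near the null.* For any $p\in\mathcal P^\circ$ and $f\in\mathcal N$, Lemma 1(ii) gives

$$E_f[s/p]-1=E_f\Big[\frac sp+\frac ps-2\Big]=E_f\Big[\frac{(p-s)^2}{ps}\Big]\ge a_0\min_of(o)\,|\delta|^2.$$

In a full model with binary $Y$, we have $p/s=p(y\mid z)/p(y)$, so that $(p-s)^2/(ps)\ge\{p(y_1\mid z)-p(y_1)\}^2$. This bound depends on the cell only through $z$, and its mean under $f$ is at least $|\delta|^2/C$. So in all cases $s$ satisfies (ii) on $\mathcal P^\circ$.

On $\{|\tau|\le2\epsilon\}$, Lemma 2 and (7) give $s\in\mathcal N^\circ$ and $\rho(s)\ge\rho(p)/C\ge|\delta|/(2\epsilon C)$. Thus $s$ satisfies (iii) there.

*Away from the null.* For $\delta\ne0$, set $\nu=a_0|\delta|^2/(2J)$, and let $\tilde r=\tilde r(p)$ minimize

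$$\tfrac12\|q-p\|_p^2-\nu\sum_j\log\ell_j(q)$$

over $q\in\mathcal N^\circ$. As in Lemma 1, the minimizer exists, is unique and is smooth in $p$. Stationarity in the direction $f-\tilde r$, for $f\in\mathcal N$, reads

$$\langle f-\tilde r,\tilde r-p\rangle_p=\nu\sum_j\Big\{\frac{\ell_j(f)}{\ell_j(\tilde r)}-1\Big\}.\tag{11}$$

Since $\ell_j(f)\ge0$,

$$E_f[\tilde r/p]-1=\langle f-p,\tilde r-p\rangle_p\ge\|\tilde r-p\|_p^2-J\nu\ge a_0|\delta|^2/2.$$

As $w\le1$, this is (ii) for $\tilde r$.

For (iii), fix $\theta>0$ so small that $\{f_\circ+B_{f_\circ}e:|e|\le\theta\}$ is a compact subset of $\mathcal P^\circ$. Put

$$p'=f_\circ-\theta B_{f_\circ}\delta/|\delta|,\qquad f=\frac{\theta p+|\delta|\,p'}{\theta+|\delta|}.$$

Then $f\in\mathcal N$ and $|f-p|\le C|\delta|$. Since $\delta$ is bounded on $\mathcal P$, also $\ell_j(f)\ge|\delta|/C$ for all $j$. For this $f$, the left side of (11) is at most $\|f-p\|_p^2/4\le C|\delta|^2/b$. Dividing by $\nu$ gives

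$$\sum_j\ell_j(f)/\ell_j(\tilde r)\le J+C/b.$$

Hence $\ell_j(\tilde r)\ge|\delta|/\{C(J+C/b)\}$ for every $j$, and (iii) follows from (7).

*Joining.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,\epsilon]$ and to $1$ on $[2\epsilon,\infty)$. Set

$$r=\{1-\chi(|\tau|)\}\,s+\chi(|\tau|)\,\tilde r.$$

This map is smooth, takes values in $\mathcal N^\circ$ and satisfies (i). It satisfies (ii) by linearity and (iii) by the concavity of $\rho$. □

*Proof of Theorem 1:* Consider the differential equation

$$\dot p_t=r(p_t)-p_t\tag{12}$$

on $\mathcal P^\circ$. Points of $\mathcal N^\circ$ are stationary, so let $\delta(p_0)\ne0$.

*Step 1: forward solutions.* We have $\delta(p_t)=e^{-t}\delta(p_0)$, and $\ell_j(p_t)\ge e^{-t}\ell_j(p_0)$ for $t\ge0$. The solution therefore exists for all $t\ge0$.

If $f\in\mathcal P$ and $\delta(f)$ is a non-positive multiple of $\delta(p_0)$, then Lemma 3(ii) applies at every time, and

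$$\frac d{dt}E_f\log p_t=E_f[r(p_t)/p_t]-1\ge2\kappa\,w(f)\,e^{-2t}|\delta(p_0)|^2.\tag{13}$$

In particular $E_{f_\circ}\log p_t$ is non-decreasing. Since $f_\circ$ is positive, there is $b>0$, depending on $p_0$, such that $\min_op_t(o)\ge b$ for all $t\ge0$.

*Step 2: the range of $|\tau|$.* Let $\lambda(p)=1+D\rho_p(r(p)-p)/\rho(p)$, where $D\rho_p$ is the derivative of $\rho$ at $p$. Concavity gives $\lambda(p)\ge\rho(r(p))/\rho(p)>0$. Differentiating (6) along (12) yields

$$\frac d{dt}\tau(p_t)=-\lambda(p_t)\,\tau(p_t),\qquad\frac d{dt}\frac1{|\tau(p_t)|}\ge\frac{\rho(r(p_t))}{|\delta(p_t)|}.$$

For $t\ge0$ the last ratio is at least $\kappa_b$, by Step 1 and Lemma 3(iii). Hence $\tau(p_t)\to0$ as $t\to\infty$.

Since $\delta$ is bounded on $\mathcal P$, the maximal solution extends backwards only to a finite time $t_-$. It must leave every compact subset of $\mathcal P^\circ$ as $t\downarrow t_-$. Then $\rho(p_t)\to0$ while $|\delta(p_t)|\ge|\delta(p_0)|$, so $|\tau(p_t)|\to\infty$.

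It follows that the time change $\sigma=\int_0^t\lambda(p_{t'})\,dt'=\log\{|\tau(p_0)|/|\tau(p_t)|\}$ ranges over all of $\mathbb R$. The smooth vector field $(r(p)-p)/\lambda(p)$ is therefore complete on $\mathcal P^\circ$. Its flow consists of diffeomorphisms $\varphi_\sigma$ satisfying

$$\tau(\varphi_\sigma(p))=e^{-\sigma}\tau(p),\qquad\sigma\in\mathbb R.\tag{14}$$

*Step 3: the coordinates.* A solution of (12) that starts in $\{|\tau|\le\epsilon\}$ remains there, and so solves $\dot p=s(p)-p$. By Lemma 1(i) and uniqueness of solutions, it is the segment $s(p_0)+e^{-t}\{p_0-s(p_0)\}$, along which $s$ is constant. We may thus define

$$Q(p)=s(\varphi_\sigma(p))\qquad\text{for any }\sigma\text{ with }e^{-\sigma}|\tau(p)|<\epsilon.$$

On $\{|\tau|<e^\sigma\epsilon\}$, the map $(\tau,Q)$ is the composition of $\varphi_\sigma$, the diffeomorphism of Lemma 2, and multiplication of the first coordinate by $e^\sigma$. By (14), it is a diffeomorphism onto the product of the open ball of radius $e^\sigma\epsilon$ with $\mathcal N^\circ$. Since $\sigma$ is arbitrary, $(\tau,Q)$ is a diffeomorphism of $\mathcal P^\circ$ onto $\mathbb R^d\times\mathcal N^\circ$. In these coordinates $\varphi_\sigma(p_{\tau,q})=p_{e^{-\sigma}\tau,q}$.

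*Step 4: the properties.* We have $Q=s$ on $\{|\tau|\le\epsilon\}$. Together with (6) this gives (P1), and together with Lemma 1(ii) it gives (P3).

The solution of (12) from $p=p_{\tau,q}$ tends to $p_{0,q}=q$. Integrating (13) over $[0,\infty)$ gives (8). Differentiating $\varphi_\sigma(p)=p_{e^{-\sigma}\tau,q}$ at $\sigma=0$ gives

$$\tau^T\partial_\tau E_f\log p_{\tau,q}=-\{E_f[r(p)/p]-1\}/\lambda(p),$$

which is negative when $w(f)>0$. This proves (P2).

If $\mathcal P$ is closed under pooling, use $r=s$ throughout; we showed above that $s$ satisfies Lemma 3(ii). Part (iii) served only to show that $\tau(p_t)\to0$, which now holds because $p_t$ moves along a segment to $s(p_0)\in\mathcal N^\circ$. We obtain $Q=s$ and $\epsilon=\infty$.

Conversely, suppose that (P3) holds for all $\tau$. The differences $f-q$, $f\in\mathcal N$, span $T_0$, so (9) holds with $p=p_{\tau,q}$. Thus $s(p_{\tau,q})=q\in\mathcal N^\circ$ for all $(\tau,q)$. □

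### A.2. *Proving the Claims of Section 5*

Let $R(\beta,\alpha)=E_F\,\mathrm{KL}(f_V\,\|\,p^V_{\beta,\alpha})$. A *pseudo-true value* is a minimizer of $R$ at which $R$ is finite. A *root* is a point at which the score for $\beta$ is integrable with mean zero; this includes every solution of the full expected score equation.

**Theorem 2** *Consider any working model, and suppose that $w(f_V)>0$ almost surely.*

(i) *If $F$ is null, then for all $(\beta,\alpha)$,*

$$R(\beta,\alpha)\ge R(0,\alpha)+\kappa\,E_F\big[w(f_V)\,|\delta(p^V_{\beta,\alpha})|^2\big].$$

*Hence $m(V;\beta)=0$ almost surely at every pseudo-true value.*

(ii) *If $F$ is null and $m(v;\beta)=M(v)\beta$, then $m(V;\beta)=0$ almost surely at every root.*

(iii) *Let $d=1$ and $m(v;\beta)=\beta$. If $\delta(f_V)\le0$ almost surely, with strict inequality on a set of positive probability, then $\beta<0$ at every root. The same holds with the signs reversed.*

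*Proof:* (i) Integrate (8) over $V$ and use (P1).

(ii) Let $S$ be the score for $\beta$. Then $E_F[\beta^TS\mid V]$ equals $\tau^T\partial_\tau E_{f_V}\log p_{\tau,q}$, evaluated at $\tau=M(V)\beta$ and $q=q(V;\alpha)$. This is zero where $\tau=0$, and negative elsewhere by (P2). At a root its mean is zero.

(iii) If $\beta>0$, then $E_F[S\mid V]<0$ by (P2). At $\tau=0$, (10) gives $\partial_\tau p_{\tau,q}=\rho(q)\,u$, where $u=B_q1$. Since $f-q-\delta(f)u\in T_0$ for $f\in\mathcal P$, the conditional mean score at $\beta=0$ is

$$\rho(q)\,\langle f_V-q,u\rangle_q=\rho(q)\,\|u\|_q^2\,\delta(f_V).$$

Its mean cannot vanish, so no root has $\beta\ge0$. The other case is symmetric. □

For the sampling theory we impose three conditions on the working model and the prior. None involves $F$.

**(C1)** $\mathcal B$ is compact and convex, with $0$ in its interior. The function $m(v;\cdot)$ has three continuous derivatives, bounded uniformly in $(v,\beta)$.

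**(C2)** $\mathcal A$ is a compact metric space whose covering numbers satisfy $\int_0^1\sqrt{\log N(e)}\,de<\infty$. The values $q(v;\alpha)$ lie in a compact subset of $\mathcal N^\circ$ and are Lipschitz in $\alpha$, uniformly in $v$.

**(C3)** The prior is $\varpi(\beta\mid\alpha)\,d\beta\,\Pi_0(d\alpha)$, where $\varpi$ is continuous and positive on $\mathcal B\times\mathcal A$, and $\Pi_0$ has support $\mathcal A$.

Condition (C2) covers linear predictors with bounded covariates and coefficients. It also covers Hölder balls on a cube, of smoothness greater than $\dim(V)/2$. The parameter $\alpha$ need not be identified.

For $\gamma>0$, let $\mathcal F_\gamma$ be the set of null laws with

$$E_F\big[w(f_V)\,|m(V;\beta)|^2\big]\ge\gamma|\beta|^2\qquad\text{for all }\beta\in\mathcal B.$$

In the eight binary models this restricts only the law of $V$. If in addition $m(v;\beta)=\beta$, then $\mathcal F_1$ contains every null law.

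Let $L_n$ be the log-likelihood, $(\hat\beta,\hat\alpha)$ any measurable maximizer, and $\Pi_n$ the posterior.

**Theorem 3** *Assume* (C1)–(C3) *and fix $\gamma>0$.*

(i) *There is a constant $C$ such that, for all $n\ge1$, $t>0$ and $F\in\mathcal F_\gamma$,*

$$P_F\big(\sqrt n\,|\hat\beta|>t\big)+E_F\,\Pi_n\big(\sqrt n\,|\beta|>t\big)\le Ce^{-t^2/C}.$$

*The same holds with $|\beta|$ replaced by the fitted effect $\sup_v|\delta(p^v_{\beta,\alpha})|$.*

(ii) *Fix $F\in\mathcal F_\gamma$, and suppose that all minimizers of $R(0,\cdot)$ give the same $q(V;\alpha)$ almost surely. Let $I=\partial^2_\beta R(0,\alpha)$ at such a minimizer. Then $I$ is positive definite, and*

$$\sqrt n\,\hat\beta\rightsquigarrow N(0,I^{-1}),\qquad2\{L_n(\hat\beta,\hat\alpha)-\max_\alpha L_n(0,\alpha)\}\rightsquigarrow\chi^2_k.$$

*The posterior law of $\sqrt n(\beta-\hat\beta)$ converges to $N(0,I^{-1})$ in total variation, in probability.*

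*Remark:* The uniqueness in (ii) concerns only the best-fitting null law, and only at the true $F$. Other stationary points, a minimizer on the boundary of $\mathcal A$, and a singular nuisance information are all allowed.

*Proof:* Write $\mathbb G_n=\sqrt n(\mathbb P_n-E_F)$, where $\mathbb P_n$ is the sample average. We use the following standard facts. A uniformly bounded class of functions whose sup-norm covering numbers satisfy the integral condition in (C2) is Glivenko–Cantelli and Donsker. The supremum $W$ of $|\mathbb G_n|$ over the class has mean bounded uniformly in $n$ and $F$ (van der Vaart, 1998, Theorems 19.4, 19.5 and Corollary 19.35). Since one observation changes $W$ by at most $C/\sqrt n$, the inequality of McDiarmid (1989) then gives $P_F(W>t)\le Ce^{-t^2/C}$.

Let $g_{\beta,\alpha}(v,o)=\log\{p^v_{\beta,\alpha}(o)/p^v_{0,\alpha}(o)\}$, and denote derivatives in $\beta$ by dots. The pairs $(\tau,q)$ that occur in the working model lie in a compact convex subset of $\mathbb R^d\times\mathcal N^\circ$. Hence the derivatives of $g$ up to order three are uniformly bounded, and those up to order two are uniformly Lipschitz in $(\beta,\alpha)$. Also $\rho(p^v_{\beta,\alpha})$ is bounded above and away from zero. The facts above therefore apply to the log-densities, to $\dot g$ and $\ddot g$, and to

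$$\bar g_{\beta,\alpha}=\int_0^1\dot g_{t\beta,\alpha}\,dt,\qquad\text{for which}\quad g_{\beta,\alpha}=\beta^T\bar g_{\beta,\alpha}.$$

For small $\beta$ we have $\sup_v|m(v;\beta)|\le\epsilon$, so (P3) gives $E_F\exp g_{\beta,\alpha}=1$. Differentiating twice, we obtain for every $\alpha$

$$E_F\,\dot g_{0,\alpha}=0,\qquad-E_F\,\ddot g_{0,\alpha}=E_F\,\dot g_{0,\alpha}\dot g_{0,\alpha}^T=:I_\alpha.\tag{15}$$

Taylor's theorem gives $E_F\,g_{\beta,\alpha}\ge-C|\beta|^2$. By (8), (P1) and the definition of $\mathcal F_\gamma$, there is $\kappa_1>0$, free of $F$ and $\alpha$, such that

$$E_F\,g_{\beta,\alpha}\le-\kappa_1|\beta|^2.\tag{16}$$

For $h\in\sqrt n\,\mathcal B$, let $\Lambda_n(h,\alpha)=L_n(h/\sqrt n,\alpha)-L_n(0,\alpha)$. With $W_n=\sup_{\beta,\alpha}|\mathbb G_n\bar g_{\beta,\alpha}|$, the last two bounds give

$$-W_n|h|-C|h|^2\le\Lambda_n(h,\alpha)\le W_n|h|-\kappa_1|h|^2\qquad\text{for all }h,\alpha.\tag{17}$$

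(i) Put $\hat h=\sqrt n\,\hat\beta$. Since $\Lambda_n(\hat h,\hat\alpha)\ge0$, (17) gives $|\hat h|\le W_n/\kappa_1$. This proves the bound for $\hat\beta$.

Given $\alpha$, the posterior density of $h$ is proportional to

$$e^{\Lambda_n(h,\alpha)}\,\varpi(h/\sqrt n\mid\alpha)/\varpi(0\mid\alpha).\tag{18}$$

The prior ratio is bounded above and away from zero. Integrating over a fixed ball about $0$ of radius at most one, contained in $\mathcal B$, shows that (18) has total mass at least $e^{-W_n}/C$. On the event $W_n\le\kappa_1t/2$, its mass on $\{|h|>t\}$ is at most

$$C\int_{|h|>t}e^{-\kappa_1|h|^2/2}\,dh\le Ce^{-\kappa_1t^2/4}.$$

These bounds are free of $\alpha$. Hence

$$E_F\,\Pi_n(|h|>t)\le P_F(W_n>\kappa_1t/2)+Ce^{\kappa_1t/2-\kappa_1t^2/4}\le Ce^{-t^2/C}.$$

The claim about fitted effects follows from $\sup_v|\delta(p^v_{\beta,\alpha})|\le C|\beta|$.

(ii) Let $\mathcal A^*$ be the set of minimizers of $R(0,\cdot)$, and let $\hat\alpha_0$ maximize $L_n(0,\cdot)$. The score $\dot g_{0,\alpha}$ depends on $\alpha$ only through $q(V;\alpha)$, so it is almost surely the same function $S$ for all $\alpha\in\mathcal A^*$. By (15), $S$ has mean zero and variance $I$, and by (16) $I$ is positive definite. Thus $\Delta_n=\mathbb G_nS\rightsquigarrow N(0,I)$.

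By (16), the continuous function $R$ is minimized exactly on $\{0\}\times\mathcal A^*$. Up to a constant, $-L_n/n$ converges uniformly to $R$, and the prior has full support. So for each neighbourhood of $\mathcal A^*$, the probability that it contains $\hat\alpha$ and $\hat\alpha_0$ tends to one, and its posterior mass tends to one in probability. The same is true of $\mathcal A_n=\{\alpha:\operatorname{dist}(\alpha,\mathcal A^*)\le e_n\}$ if $e_n\downarrow0$ slowly enough.

Taylor expansion and the uniform law of large numbers give

$$\Lambda_n(h,\alpha)=h^T\mathbb G_n\dot g_{0,\alpha}-\tfrac12h^TI_\alpha h+o_P(1),$$

uniformly over $\alpha\in\mathcal A$ and bounded $h$. By asymptotic equicontinuity and the continuity of $I_\alpha$,

$$\Lambda_n(h,\alpha)=h^T\Delta_n-\tfrac12h^TIh+o_P(1),\tag{19}$$

uniformly over $\alpha\in\mathcal A_n$ and bounded $h$.

Since $\hat h$ is tight and maximizes $\Lambda_n(\cdot,\hat\alpha)$, (19) gives $\hat h=I^{-1}\Delta_n+o_P(1)$. This is the first limit. With probability tending to one,

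$$\Lambda_n(I^{-1}\Delta_n,\hat\alpha_0)\le L_n(\hat\beta,\hat\alpha)-L_n(0,\hat\alpha_0)\le\Lambda_n(\hat h,\hat\alpha).$$

Both ends equal $\frac12\Delta_n^TI^{-1}\Delta_n+o_P(1)$, which gives the second limit.

Finally, extend (18) by zero outside $\sqrt n\,\mathcal B$. Its $L_1$ distance from $\exp(h^T\Delta_n-\frac12h^TIh)$ is $o_P(1)$, uniformly over $\mathcal A_n$. This follows from (19) and the uniform continuity of $\varpi$ for bounded $h$, and from (17) in the tails. The integral of the Gaussian function is bounded away from zero, so the normalized densities also merge. Averaging over the posterior of $\alpha$ and centring at $\hat h$ completes the proof. □

### A.3. *Proving the Claim of Section 6*

Let $\mathcal P$ be the model $\mathrm{Ex}_{\rm AT}+\mathrm{Ex}_{\rm NT}$. Let $\psi$ be a continuous, possibly vector-valued, function of $(\pi_0,\pi_1)\in(0,1)^2$. Assume that some value $\psi_0$ in its range is taken only when $\pi_0=\pi_1$. The risk difference, the log odds ratio and $(\pi_0,\pi_1)$ itself are examples.

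**Theorem 4** *Let $(\psi,\eta)$ be any homeomorphism of $\mathcal P^\circ$ onto a product $\Psi\times H$ of subsets of Euclidean spaces. For binary $V$, consider the working model $(p^0,p^1)$ in which $\psi$ is unrestricted in each stratum and $\eta$ is common to both. There are a strictly positive null law $F$ and $a>0$ such that, almost surely:*

(i) *for all large $n$, the supremum of the log-likelihood over $\{|\delta(p^1)|\le a\}$ falls short of its overall supremum by at least a fixed positive multiple of $n$;*

(ii) *for every prior with full support, $\Pi_n(|\delta(p^1)|\le a)\to0$.*

*Proof:* Let $f_1$ be uniform within each arm. Define $p^*$ by $p^*(y_0,x_0\mid z_0)=p^*(y_1,x_0\mid z_1)=1/2$, with the other six conditional probabilities equal to $1/6$. This is a strictly positive boundary point of $\mathcal P$. Put $D=\mathrm{KL}(f_1\,\|\,p^*)<\infty$.

On the compact set $\{p\in\mathcal P:\mathrm{KL}(f_1\,\|\,p)\le D+3\}$, all conditional cell probabilities are at least some $a>0$. The slack in (1) equals

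$$p(y\mid z_1)-p(y\mid z_0)+p(y,1-x\mid z_0)+p(1-y,1-x\mid z_1),$$

which on this set is at least $2a-|\delta(p)|$. Therefore

$$K=\{p\in\mathcal P:\mathrm{KL}(f_1\,\|\,p)\le D+3,\ |\delta(p)|\le a\}$$

is a compact subset of $\mathcal P^\circ$, and $\eta(K)$ is compact.

Every pair $(\pi_0,\pi_1)\in(0,1)^2$ occurs in $\mathcal P^\circ$, as is seen by taking $X$ to be an independent fair coin. Hence $\psi(p^*)\in\Psi$. Let $p_i\to p^*$ with $p_i\in\mathcal P^\circ$. If $\eta(p_i)\in\eta(K)$ infinitely often, then a subsequence of $(\psi,\eta)(p_i)$ converges in $\Psi\times H$. This would force $p^*\in\mathcal P^\circ$, which is false. So there is $p'\in\mathcal P^\circ$ with

$$\eta(p')\notin\eta(K),\qquad\mathrm{KL}(f_1\,\|\,p')\le D+1.$$

Let $f_0\in\mathcal N^\circ$ be the law with coordinates $(\psi_0,\eta(p'))$. By continuity, $\eta\notin\eta(K)$ on a neighbourhood of $f_0$, so Pinsker's inequality gives

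$$b=\inf\{\mathrm{KL}(f_0\,\|\,p):p\in\mathcal P^\circ,\ \eta(p)\in\eta(K)\}>0.$$

Choose $\mu\in(0,1)$ with $(1-\mu)b\ge\mu(D+3)$. Let $F$ have $P(V=1)=\mu$ and conditional laws $f_0$ and $f_1$. Its risk function is

$$R=(1-\mu)\,\mathrm{KL}(f_0\,\|\,p^0)+\mu\,\mathrm{KL}(f_1\,\|\,p^1).$$

The pair $(f_0,p')$ belongs to the working model and has $R\le\mu(D+1)$. Thus $R\le\mu(D+2)$ on a neighbourhood $U$ of this pair.

Now suppose that $|\delta(p^1)|\le a$. If $p^1\notin K$, the second term of $R$ exceeds $\mu(D+3)$. If $p^1\in K$, then $\eta(p^0)=\eta(p^1)\in\eta(K)$, and the first term is at least $(1-\mu)b$. In both cases $R\ge\mu(D+3)$.

The ratios of empirical to true probabilities of the sixteen cells tend to one almost surely, and every $-\log p^v(o)$ is non-negative. Hence

$$-L_n/n=(1+o(1))(R+R_0)$$

uniformly over the working model, where $R_0$ is the conditional entropy of $O$ given $V$. For large $n$, the log-likelihood at every point of $U$ therefore exceeds that at every point of $\{|\delta(p^1)|\le a\}$ by at least $n\mu/2$. This proves (i). It also proves (ii), since $U$ has positive prior mass. □
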